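# When Depth Hurts: The Exact Crossover between Deeper and Wider Networks with Sobolev Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and He (2024) compared deep narrow networks with wide shallow networks of the same size, using upper bounds on the generalization error in $H^k$ losses. We show that these bounds can be improved only by logarithmic factors, and we determine those factors. Consider $W$ parameters, $M$ samples, and targets with $n=k+s$ derivatives in dimension $d$. The worst-case error has exact order $W^{-4s/d}+W^2/M$ at fixed width and $(W\log W)^{-2s/d}+W\log W/M$ at fixed depth. The two architectures therefore cross at $M\asymp W^2(W\log W)^{2s/d}$.

For the deep Ritz method, the cost of depth cannot be avoided. It occurs with exact data, for every nonconstant solution, and for every minimizer of the empirical energy. When $\sqrt M\ll W\ll M/\log M$, wide minimizers converge to the solution of the Poisson equation, while deep minimizers approach the solutions of a different variational problem.

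## 1 Introduction

Loss functions that contain derivatives of a neural network appear in Sobolev training (Czarnecki et al., 2017) and in solvers for partial differential equations, such as the deep Ritz method (E and Yu, 2018). Yang and He (2024) asked how a budget of $W=N^2L$ parameters should be divided between the width $N$ and the depth $L$ for such losses. They considered two families:

- wider neural networks (WeNNs), whose depth is bounded or logarithmic in the width;
- deeper neural networks (DeNNs), whose width is bounded or logarithmic in the depth.

Up to logarithms, they bounded the error by $W^{-2s/d}+W/M$ for WeNNs and by $W^{-4s/d}+W^2/M$ for DeNNs. They concluded that WeNNs are preferable when $M$ is below $W^{2+2s/d}$, and DeNNs when it is above.

Two upper bounds cannot show that one architecture is worse than the other, and there are reasons to doubt the term $W^2/M$. The data are exact, and the networks have bounded derivatives. Moreover, the factor $W^2$ comes from special networks that extract bits from their weights, which a minimizer has no evident reason to use. We show that the term is nevertheless necessary. Table 1 summarizes the result.

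| | Upper bound of Yang and He, up to logarithms | Exact order |
|---|---|---|
| Fixed depth | $W^{-2s/d}+W/M$ | $(W\log W)^{-2s/d}+W\log W/M$ |
| Fixed width | $W^{-4s/d}+W^2/M$ | $W^{-4s/d}+W^2/M$ |

*Table 1: Generalization error in the $H^k$ loss, for $k=0,1,2$ and $s=n-k$.*

The lower bounds usually quoted in this area are minimax bounds for noisy data (Schmidt-Hieber, 2020; Lu et al., 2022; see also Jiao et al., 2026). They apply to all estimators at once, so they cannot distinguish architectures. Lu et al. (2022) conjectured that their deep Ritz upper bound is tight for a class of sparse networks. Overfitting and ill-posedness of the discretized Ritz energy are documented by Rivera et al. (2022), Taylor and Pardo (2025), and Langer (2026). Ou and Bölcskei (2024) removed logarithms from regression upper bounds for networks with bounded weights. We know of no earlier lower bound that identifies how the error of these Sobolev estimators depends on depth.

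Our contributions are as follows.

- We determine the worst-case error of Sobolev training up to constants, whenever the width is bounded or the depth is at most polynomial in the width. For the remaining architectures we determine it up to a factor $W^{o(1)}$.
- For the deep Ritz method, and for Sobolev training with label noise, we prove the lower bound for each fixed target and all minimizers simultaneously. At equal parameter count, every deep minimizer can be worse than every wide minimizer by a factor of order $W/\log W$.
- We identify the limit of the deep Ritz method when there are too few samples. DeNNs become inconsistent as soon as $W\gg\sqrt M$, while they are still far from overparameterized.

### 1.1 Organization of the paper

Section 2 fixes notation. Section 3 treats supervised learning, and Section 4 treats the deep Ritz method and physics-informed neural networks (PINNs). Section 5 describes the inconsistent regime. The proofs are in the appendices.

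## 2 Preliminaries

### 2.1 Neural networks

**1.** Let $\Omega=(0,1)^d$, $\sigma_1(t)=\max\{t,0\}$ and $\sigma_2=\sigma_1^2$. Fix $k\in\{0,1,2\}$, an integer $n>k$, and a number $B>1$. Put $s=n-k$.

**2.** The class $\mathcal F_k$ consists of the networks $\phi$ of width at most $N$ and depth at most $L$ with $\|\phi\|_{W^{k,\infty}(\Omega)}\le B$. The weights are unrestricted. The activation is $\sigma_1$, except that for $k=2$ the neurons in the last $6\log_2L$ layers may also use $\sigma_2$. These are the classes of Yang and He, with $N$ and $L$ left free.

**3.** We write
$$W=N^2L,\qquad V=N^2L^2\log N,\qquad \kappa=\frac{\min\{N,\log(NL)\}}{\log N}.$$
The numbers $V$ and $\kappa V$ are the orders of the known lower and upper bounds on the VC-dimension (Bartlett et al., 2019). The ratio $\kappa\ge1$ is bounded if $N$ is bounded or if $L\le N^{O(1)}$. In all cases $\kappa=O(\log W/\log\log W)$, so $e^{C\kappa}=W^{o(1)}$.

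**4.** We assume that $N\ge N_0$ and $L\ge L_0$, where $N_0,L_0$ depend only on $d,n$, and that $W$ is sufficiently large. Positive constants $c,C$ never depend on $N,L,M$. "With high probability" means with probability at least $1-Ce^{-cV}$.

**5.** Derivatives of a network at a point are computed by freezing the set of neurons with positive input, as in backpropagation. Each partial derivative is then truncated to $[-B,B]$. For each network this gives the weak derivative almost everywhere. The convention therefore has almost surely no effect on a fixed finite family of networks.

### 2.2 Sobolev spaces and covering number

We use the norm $\|f\|_{W^{n,\infty}}=\max_{|\alpha|\le n}\|D^\alpha f\|_{L^\infty}$. The quantities observed by the three losses are
$$\mathcal D_0f=f,\qquad \mathcal D_1f=(f,\nabla f),\qquad \mathcal D_2f=(f,\Delta f).$$
The uniform covering number $\mathcal N(\eta,\mathcal G,m)$ is the maximum, over all sets of $m$ points, of the number of sup-norm balls of radius $\eta$ needed to cover the restrictions of $\mathcal G$. We write $Pg$ for the mean of $g$ under the sampling distribution and $P_Mg$ for its mean over the $M$ samples.

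## 3 Sharp Generalization Error in $H^k$ Loss Functions for Supervised Learning

### 3.1 Notations in Sobolev training

Let $\|f\|_{W^{n,\infty}(\Omega)}\le1$, and let $x_1,\dots,x_M$ be independent and uniform on $\Omega$. Define
$$\mathcal R_{D,k}(\phi)=P|\mathcal D_k(\phi-f)|^2,\qquad \mathcal R_{S,k}(\phi)=\frac1M\sum_{i=1}^M|\mathcal D_k(\phi-f)(x_i)-\xi_i|^2.$$
The setting of Yang and He is that of *exact labels*, $\xi_i=0$. By *noisy labels* we mean that the $\xi_i$ are i.i.d., independent of the inputs, bounded and centered, with positive definite covariance. Constants may depend on their law.

The infimum of the empirical loss need not be attained. We therefore call $\phi\in\mathcal F_k$ a *minimizer* if its empirical loss is within $1/M$ of the infimum. The set $\mathcal S$ of minimizers includes all exact ones. The errors under the worst and the best selection from $\mathcal S$ are
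$$\mathrm{Err}^+=\sup_f\mathbb E\sup_{\phi\in\mathcal S}\mathcal R_{D,k}(\phi),\qquad \mathrm{Err}^-=\sup_f\mathbb E\inf_{\phi\in\mathcal S}\mathcal R_{D,k}(\phi).$$

### 3.2 Main results

**Theorem 3.1.** *With exact labels and $M\ge V$,*
$$c\Big[(\kappa V)^{-2s/d}+\frac VM\Big]\le \mathrm{Err}^+\le C\Big[V^{-2s/d}+\frac{\kappa V}M\Big].$$
*The term $V/M$ is attained at $f=0$ by a network with zero empirical loss.*

With label noise, the lower bound no longer depends on the choice of target or minimizer.

**Theorem 3.2.** *With noisy labels, there is $c_0>0$ such that the following holds whenever $V\le M\le c_0V^{1+2s/d}$. For every target $f$, with high probability, every $\phi\in\mathcal S$ satisfies*
$$e^{-C\kappa}\frac VM\le\mathcal R_{D,k}(\phi)\le C\kappa\frac VM .$$
*For all $M\ge V$,*
$$e^{-C\kappa}\Big[V^{-2s/d}+\frac VM\Big]\le\mathrm{Err}^-\le\mathrm{Err}^+\le C\kappa\Big[V^{-2s/d}+\frac VM\Big].\tag{1}$$

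Now compare a DeNN of fixed width with a WeNN of fixed depth, each with order $W$ parameters. Both have bounded $\kappa$, while $V_{\rm De}\asymp W^2$ and $V_{\rm We}\asymp W\log W$. Set
$$M_*=W^2(W\log W)^{2s/d}.$$

**Corollary 3.3.** *Let $W\to\infty$ with $M\ge V_{\rm De}$. The ratio $\mathrm{Err}^+_{\rm De}/\mathrm{Err}^+_{\rm We}$ tends to infinity if $M/M_*\to0$, and to zero if $M/M_*\to\infty$. It has order one if $M\asymp M_*$. With noisy labels the same holds for $\mathrm{Err}^-$.*

*Proof.* The theorems give the orders in Table 1. We have $W^{-4s/d}=o((W\log W)^{-2s/d})$ and $W\log W/M=o(W^2/M)$. The ratio of the two remaining terms is $M_*/M$. ∎

**Remark 3.4.** Near the crossover, neither family is a good choice. Let $M=W^\mu$ with $1+2s/d<\mu<2+4s/d$. There is an architecture with order $W$ parameters and $V\asymp M^{d/(2s+d)}$, in which both $N$ and $L$ grow polynomially. Its error has order $M^{-2s/(2s+d)}$, which is polynomially smaller than both entries of Table 1.

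### 3.3 Proof sketch

- We build networks that switch each of about $V$ local perturbations on or off independently. With exact labels, it suffices to switch on bumps that miss all the samples.
- To handle all minimizers, we use the switches to push the empirical loss below that of the target by order $V/M$. Every minimizer must do essentially as well.
- We show that no network very close to the target can achieve this decrease. Here a Bernstein bound is insufficient, because its remainder is as large as the decrease. We keep the Poisson tail of the Chernoff bound and use an entropy estimate with no spare logarithm.

Deducing a risk lower bound from a large decrease of the empirical loss is an established idea for least squares over convex classes (Chatterjee, 2014; Kur and Rakhlin, 2021).

## 4 Applications for Solving Partial Differential Equations

Let $\widehat\Omega\subset\Omega$ be a connected Lipschitz domain. The samples are now uniform on $\widehat\Omega$, and all data are exact. We impose the smoothness assumption on the solution: $u$ is the restriction of a function with $\|u\|_{W^{n,\infty}(\Omega)}\le1$.

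### 4.1 Generalization error in the deep Ritz method

Take $k=1$. Suppose that $-\Delta u=f$ in $\widehat\Omega$, $\partial_\nu u=0$ on the boundary, and $Pu=0$. The energy used by Yang and He comes from Lu, Lu and Wang (2021). We normalize it by volume and discretize all its integrals with the interior samples:
$$\mathcal E_D(\phi)=P\big(\tfrac12|\nabla\phi|^2-f\phi\big)+(P\phi)^2,\qquad \mathcal E_S(\phi)=P_M\big(\tfrac12|\nabla\phi|^2-f\phi\big)+(P_M\phi)^2 .$$
By the weak formulation and the Poincaré inequality,
$$\mathcal E_D(\phi)-\mathcal E_D(u)=\tfrac12P|\nabla(\phi-u)|^2+(P\phi)^2\asymp\|\phi-u\|_{H^1(\widehat\Omega)}^2 .\tag{2}$$
Define $\mathcal S$ using $\mathcal E_S$, and define $\mathrm{Err}^\pm$ using (2), with the supremum taken over $u$.

**Theorem 4.1.** *Let $M\ge V$.*

*(a) With high probability, every $\phi\in\mathcal S$ satisfies $\|\phi-u\|_{H^1}^2\le C(V^{-2s/d}+\kappa V/M)$. The constants do not depend on $u$.*

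*(b) Fix any nonconstant $u$, and allow constants to depend on it. There is $c_0>0$ such that, if $M\le c_0V^{1+2s/d}$, then with high probability every $\phi\in\mathcal S$ satisfies*
$$\|\phi-u\|_{H^1}^2\ge e^{-C\kappa}\,\frac{N^2L^2\log N}{M}.$$

*(c) The bounds (1) hold. Hence Corollary 3.3 holds for both $\mathrm{Err}^+$ and $\mathrm{Err}^-$.*

When $\kappa$ is bounded, the squared error in the range of (b) has order $WL\log N/M$. At a fixed parameter count it thus grows almost in proportion to the depth. Applying (b) to the DeNN and (a) to the WeNN gives a separation for each individual equation.

**Corollary 4.2.** *Fix a nonconstant $u$ and let $V_{\rm De}\le M\le M_*$. With probability tending to one as $W\to\infty$, every fixed-width minimizer $\phi_{\rm De}$ and every fixed-depth minimizer $\phi_{\rm We}$ satisfy*
$$\|\phi_{\rm De}-u\|_{H^1}^2\ge c\min\Big\{\frac W{\log W},\frac{M_*}M\Big\}\,\|\phi_{\rm We}-u\|_{H^1}^2 .$$

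The proof of (b) uses perturbations that we call *cracks*. A crack is a compactly supported function that rises steeply across a thin slab and returns slowly to zero on both sides. Its gradient has mean zero. If the slab contains no sample, however, the samples see only the slow part, whose mean is nonzero. The crack then lowers the empirical energy at first order in its amplitude. A slab of volume about $1/M$ gains about $1/M$, and the network can select about $V$ empty slabs.

**Remark 4.3.** The deep Ritz method and $H^1$ training with exact labels have equivalent population losses, but their empirical losses behave differently. The supervised loss cannot fall below its value at the target, whereas the Ritz energy can.

### 4.2 Generalization error of PINN methods

Take $k=2$ and consider $-\Delta u=f$ with zero Dirichlet data. The PINN loss is $P|\Delta\phi+f|^2$ plus a multiple of $\int_{\partial\widehat\Omega}\phi^2$.

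**Proposition 4.4.** *With $M\ge V$ interior samples and any boundary samples, the lower bound of Theorem 3.1 holds for the PINN loss.*

## 5 The Deep Ritz Method Across Larger Parameter Counts

When $V$ is much larger than $M$, a network can hide almost all of its gradient from the samples. The Dirichlet term then disappears from the limiting problem. Let
$$\mathcal K=\{g:\|g\|_{W^{1,\infty}(\Omega)}\le B\},\qquad \mathcal J(g)=(Pg)^2-P(fg),$$
and let $\mathcal K_*$ be the set of exact minimizers of $\mathcal J$ on $\mathcal K$.

**Theorem 5.1.** *Fix a nonconstant $u$ as in Section 4.1. If $M\to\infty$ and $V/M\to\infty$, then*
$$\sup_{\phi\in\mathcal S}\ \operatorname{dist}_{L^\infty(\Omega)}(\phi,\mathcal K_*)\to0\quad\text{in probability}.$$
*The set $\mathcal K_*$ has positive $L^2(\widehat\Omega)$ distance from $u$.*

For example, let $\widehat\Omega=(0,1)$ and $u(x)=\pi^{-n}\cos\pi x$. Since $P(fg)=\int_0^1u'g'$, the only element of $\mathcal K_*$ is $B(\frac12-x)$. If $\sqrt M\ll W\ll M/\log M$, all fixed-depth minimizers converge to the cosine, while all fixed-width minimizers converge to this straight line.

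## 6 Conclusions and Future Works

The crossover exponent proposed by Yang and He is correct. For fixed width against fixed depth, their curve needs only the factor $(\log W)^{2s/d}$. In the deep Ritz method, no rule for choosing among minimizers avoids the cost of depth.

Three limitations remain. When the width grows very slowly, as in the choice $N\asymp\log L$, the ratio $\kappa$ is unbounded and our bounds match only up to $W^{o(1)}$. For supervised training with exact labels and for PINNs, the lower bound on the sample error concerns the worst minimizer. Finally, we study global minimizers, and gradient methods need not reach them.

## Appendix A. Approximation Results and Network Constructions

This appendix assembles known techniques in the form we need. They are bit extraction (Bartlett et al., 1998, 2019; Shen et al., 2022), approximate multiplication (Yarotsky, 2017; Gühring et al., 2020), and multilevel coding (Siegel, 2023). For sharp uniform approximation rates, see also Nagler (2026). For Sobolev rates up to logarithms, see Yang, Yang and Xiang (2023).

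A network has *size $(N,L)$* if its width is $O(N)$ and its depth is $O(L)$, with constants depending only on $d,n$. Dividing $N$ and $L$ by a constant changes $V$ only by a constant factor. In later appendices we apply the constructions with such reduced values, so that their sums and compositions fit in width $N$ and depth $L$.

**Lemma A.1.** *Let $R\le N^{CL}$; any fixed power of $V$ qualifies. There are ReLU networks of size $(N,L)$ that compute:*

*(a) $\lfloor t\rfloor$, for $|t|\le R$ with $t-\lfloor t\rfloor\le1-\gamma$, where $\gamma>0$ is arbitrary;*

*(b) $\operatorname{dist}(t,\mathbb Z)$, for $|t|\le R$;*

*(c) a function on a fixed square that is within $C/R$ of $t_1t_2$ in $W^{1,\infty}$ and vanishes when $t_1t_2=0$;*

*(d) any given map $\{0,\dots,K-1\}\to\{0,1\}$ with $K\le V$.*

*Proof.* (a) Shift $t$ by an integer to make it nonnegative. Remove its base-$N$ digits from the top, one per layer. Each digit is a sum of $N-1$ ramps, each rising on an interval of length $\gamma$ that ends at an integer.

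(b) The quantity $\operatorname{dist}(Nt,\mathbb Z)$ is a piecewise linear function of $\operatorname{dist}(t,\mathbb Z)$ with $O(N)$ pieces. Rescale the input into $[-\frac12,\frac12]$ and iterate.

(c) Let $S_h$ be the linear interpolant of $t^2$ on $h\mathbb Z$. Then $S_h-S_{h/N}$ is a piecewise linear function of $\operatorname{dist}(t/h,\mathbb Z)$ with $O(N)$ pieces. Accumulating these differences during the iteration in (b) gives $S_h$ with $h\le1/R$. Take $\frac12[S_h(t_1+t_2)-S_h(t_1)-S_h(t_2)]$.

(d) Group the bits into words of length $T=\lceil L\log N\rceil$. Regard the words as integers $z_{p,r}<2^T$, with $0\le p<NL$ and $0\le r<N$. Using (a), split the input into $(p,r)$ and a bit position $t<T$.

Divide the range of $p$ into $L$ blocks $I$ of length $N$. For each block, width $O(N)$ and constant depth suffice to compute
$$\sum_{r'<N}\sigma_1\Big(\sum_{p'\in I}z_{p',r'}\,\sigma_1(1-|p-p'|)-2^T|r-r'|\Big).$$
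Adding the blocks in series gives $z=z_{p,r}$. Next,
$$2^{-t}z=\sum_{t'<T}\sigma_1(2^{-t'}z-2^T|t-t'|),$$
and this sum can be evaluated $N$ terms at a time. The required bit is $\lfloor2^{-t}z\rfloor-2\lfloor2^{-t-1}z\rfloor$, which (a) computes exactly for small $\gamma$. ∎

**Proposition A.2.** *If $\|f\|_{W^{n,\infty}}\le1$, there is a network $\phi^*$ of size $(N,L)$ with $\|\phi^*-f\|_{W^{k,\infty}}\le\varepsilon:=CV^{-s/d}$. It uses $\sigma_2$ only when $k=2$, and only in a bounded number of final layers.*

*Proof.* Extend $f$ boundedly to $W^{n,\infty}(\mathbb R^d)$. Choose $h=2^{-J}$ with $h^{-d}$ comparable to a small constant multiple of $V$. Let $\Psi$ be the tensor-product cardinal B-spline of degree $n$. By quasi-interpolation (de Boor et al., 1993, Chapter III), there is a linear combination $g$ of finitely many translates of $f$, with coefficients independent of $h$, such that
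$$\Big\|f-\sum_{j\in\mathbb Z^d}g(hj)\Psi(\cdot/h-j)\Big\|_{W^{k,\infty}(\Omega)}\le Ch^{n-k}.$$
Errors of order $h^n$ in the coefficients $g(hj)$ preserve this bound.

*Computing the coefficients.* Consider a dyadic cube of side $2^{-l}$, where $0\le l\le J$. Write the Taylor polynomial of $g$ of degree $n-1$ at its corner in the local variable $y\in[0,1)^d$. Round the coefficients to multiples of $2^{-ln}$. The result differs from $g$ by $O(2^{-ln})$ on the cube.

It differs from the polynomial of the parent cube, taken as zero when $l=0$, by $2^{-ln}p(y)$, where $p$ has bounded integer coefficients. Thus level $l$ is described by boundedly many tables of $O(2^{ld})$ bits. Lemma A.1 evaluates $p(y)$ to accuracy $h^n$ at each of the finitely many relevant points $hj$.

Put $\theta_l=\max\{2^{-(J-l)d/2},1/J\}$, so that $\sum_l\theta_l\le C$. If $L\ge N$, give level $l$ size $(N,\lceil\theta_lL\rceil)$ and add the levels in series. Otherwise give it size $(\lceil\theta_lN\rceil,L)$ and add them in parallel. For large $V$, the reduced dimension is at least the square root of the original one. Each level can therefore store $\theta_l^2V/2$ bits per table and reach accuracy $h^n$. We obtain a network $G$ of size $(N,L)$ with $|G(j)-g(hj)|\le Ch^n$. Clip it to a fixed bounded interval containing these values.

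*Assembling the spline.* Split the indices into residue classes modulo $n+3$. Within one class the spline supports are separated, so (a) computes the index $j(x)$ exactly near each support. By (b), we also obtain the distance $t$ from $x_i/h$ to the nearest support center in that coordinate.

The corresponding univariate spline is a linear combination of terms $\sigma_1(\frac{n+1}2-m-t)^n$ with integers $m\ge0$. Each term vanishes outside the support. It remains to form these powers and multiply the factors by $G(j(x))$.

For $k=2$, boundedly many $\sigma_2$ layers do this exactly. For $k\le1$, use (c) with $R=h^{-n}$. The result vanishes off the supports, and $G(j(x))$ is locally constant near them, so the additional error is $O(h^{n-k})$. Finally, add the residue classes. ∎

Divide $\Omega$ into $K=q^d$ equal cells. For a point $x$, let $j=\lfloor qx\rfloor$ be its cell and let $y=qx-j-(\frac12,\dots,\frac12)$ be its local coordinate. Put
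$$\psi_0(y)=\psi_1(y)=\sigma_1(1-\|y\|_\infty),\qquad\psi_2(y)=\sigma_2(1-|y|^2).$$
For bits $a=(a_j)$, a radius $0<\rho<\frac12$, and numbers $\beta>0$ and $b,t\in\mathbb R$, define the *bumps* $v_a$ and the *cracks* $w_a$ by
$$v_a(x)=a_j(\rho/q)^k\psi_k(y/\rho),\qquad \chi_a(x)=a_j\sigma_1(\rho-\|y\|_\infty),$$
$$w_a(x)=q^{-1}\operatorname{median}\big(-\beta\chi_a(x),\ b(y_1-t),\ \beta\chi_a(x)\big).$$
Note that $\|v_a\|_{W^{k,\infty}}\le C$. Each cell with $a_j=1$ contributes order $\rho^d/K$ to $\int|\mathcal D_kv_a|^2$, and the highest-order components alone contribute this much.

**Lemma A.3.** *If $K\le V$, then $v_a$ and $w_a$ are networks of size $(N,L)$. They use only ReLU, except for two final $\sigma_2$ layers in $v_a$ when $k=2$.*

*Proof.* Lemma A.1(b) computes $|y_i|=\frac12-\operatorname{dist}(qx_i,\mathbb Z)$ everywhere. Parts (a) and (d) give networks $\tilde y_1$ and $\tilde a\in[0,1]$ that equal $y_1$ and $a_j$ wherever $\|y\|_\infty\le\rho$. The identities
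$$\chi_a=\sigma_1(\rho\tilde a-\|y\|_\infty),\qquad a_j\psi_2(y/\rho)=\sigma_2\Big(\sigma_2(\tilde a)-\sum_i\sigma_2(|y_i|/\rho)\Big)$$
then hold on all of $\Omega$. In the median we may replace $y_1$ by $\tilde y_1$, because the median is zero wherever $\chi_a=0$. ∎

## Appendix B. Lemmas Related to Covering Numbers

The first lemma combines the counting arguments of Bartlett et al. (2019) and Goldberg and Jerrum (1995). Applying them directly to covers avoids the logarithm lost by passing through the pseudo-dimension.

**Lemma B.1.** *For $m\ge2$, we have $\log\mathcal N(1/m,\mathcal D_k\mathcal F_k,m)\le C\kappa V\log(mW)/\log W$.*

*Proof.* By Warren (1968), $r$ polynomials of degree at most $D$ in $p$ variables have at most $(CrD)^p$ sign patterns. Fix the activation of each neuron, which costs a factor of at most $2^{NL}$. Once the active neurons at an input are fixed, all preactivations and all derivatives of the output are polynomials of degree at most $CL^7$ in the $O(W)$ parameters.

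Applying Warren's bound one layer at a time gives at most $(mW)^{CWL}$ joint activation patterns on $m$ inputs. Alternatively, apply it once to all the preactivation polynomials that could occur, of which there are at most $mNL2^{NL}$. This gives at most $(mW2^{NL})^{CW}$ patterns.

For each pattern, compare the values and derivatives with a grid of spacing $c/m$ in $[-B,B]$. There are at most $(mW)^{CW}$ outcomes, and each determines $\mathcal D_k\phi$ to accuracy $1/m$ at all $m$ inputs. The logarithm of the total count is at most $CW[\log(mW)+L\min\{N,\log(mW)\}]$, which implies the claim. ∎

The next proof uses a very large auxiliary sample, an idea of Devroye (1982).

**Lemma B.2.** *Let the functions in $\mathcal G$ be bounded by a constant $A$, and suppose that $\log\mathcal N(M^{-4},\mathcal G,M^4)\le\mathcal H\le M^{3/2}$, with $M$ large. For each $\lambda>0$, with probability at least $1-Ce^{-\mathcal H}$, all $g\in\mathcal G$ satisfy*
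$$P_Mg\ge Pg-\lambda e^{\lambda A}\Big(Pg^2+\frac2M\Big)-\frac{2\mathcal H}{\lambda M}-\frac2M.\tag{3}$$

*Proof.* Draw a pool of $M^4$ independent samples, with empirical measure $P'$. For a uniformly bounded class and $m$ samples, a uniform deviation larger than $\eta$ has probability at most $8\mathcal N(\eta/8,\cdot,m)e^{-cm\eta^2}$ (Györfi et al., 2002, Theorem 9.1). Hence, except with probability $16e^{\mathcal H-cM^2}$, both $|P'g-Pg|$ and $|P'g^2-Pg^2|$ are at most $1/M$ for all $g$.

Fix such a pool and an $M^{-4}$-cover on it whose elements are bounded by $A$. Draw $M$ pool indices independently and uniformly. Each element $\tilde g$ of the cover satisfies
$$P'e^{-\lambda\tilde g}\le\exp\big(-\lambda P'\tilde g+\lambda^2e^{\lambda A}P'\tilde g^2\big).$$
By Markov's inequality, except with probability $e^{-2\mathcal H}$,
$$P_M\tilde g\ge P'\tilde g-\lambda e^{\lambda A}P'\tilde g^2-\frac{2\mathcal H}{\lambda M}.$$
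A union bound over the cover gives (3).

The indices are distinct with probability at least $1/2$. Conditionally on this event, the selected points are i.i.d. with law $P$, and the conditioning at most doubles the failure probability. ∎

We now treat the two problems together. For supervised learning, set
$$g_\phi=|\mathcal D_k(\phi-f)|^2-2\xi\cdot\mathcal D_k(\phi-f),\qquad X(\phi)=P_Mg_\phi,\qquad\mathcal R(\phi)=Pg_\phi.$$
For the deep Ritz method, set
$$g_\phi=\tfrac12|\nabla\phi|^2-\tfrac12|\nabla u|^2-f(\phi-u),$$
$$X(\phi)=P_Mg_\phi+(P_M\phi)^2,\qquad\mathcal R(\phi)=Pg_\phi+(P\phi)^2.$$
In both cases $X$ is the empirical loss up to a term independent of $\phi$, and $\mathcal R$ is the error to be estimated. Using (2) in the second case, we have
$$|g_\phi|\le C,\qquad Pg_\phi\ge0,\qquad Pg_\phi^2\le C\mathcal R(\phi).$$
Since $g_\phi$ is a Lipschitz function of $\mathcal D_k\phi$, Lemma B.2 applies for all $M\ge V$ with
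$$\mathcal H=C\kappa V\log(MW)/\log W.$$

Let $\phi^*$ approximate the target ($f$ or $u$) as in Proposition A.2. It belongs to $\mathcal F_k$ for large $W$. We have $|g_{\phi^*}|\le C\varepsilon$ almost surely and $Pg_{\phi^*}\le C\varepsilon^2$. Apply Hoeffding's inequality to $g_{\phi^*}$ and, in the Ritz case, to $u$. For each fixed $\delta>0$, with high probability,
$$X(\phi^*)\le C_\delta\varepsilon^2+\delta V/M.\tag{4}$$

**Lemma B.3.** *If $M\ge V$, then with high probability every minimizer satisfies $\mathcal R(\phi)\le C(V^{-2s/d}+\kappa V/M)$.*

*Proof.* It suffices to prove the bound $C(\varepsilon^2+\mathcal H/M)$. Indeed, $\mathcal H\le C\kappa V$ when $M$ is below a fixed large power of $W$, and $\mathcal H/M\le V^{-2s/d}$ above that power. We may assume $\mathcal H\le M$, since $\mathcal R$ is bounded.

In the Ritz case, apply (3) to the functions $\pm\phi$ with $\lambda=\sqrt{\mathcal H/M}$. This gives $(P_M\phi)^2\ge\frac12(P\phi)^2-C\mathcal H/M$ for all $\phi$. In both cases, applying (3) to $g_\phi$ with a small constant $\lambda$ then gives
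$$X(\phi)\ge\tfrac14\mathcal R(\phi)-C\mathcal H/M.$$
Combine this with $X(\phi)\le X(\phi^*)+1/M$ and (4). ∎

**Lemma B.4.** *For fixed $\delta,C_1>0$ there is $c_0>0$ with the following property. Let $V\le M\le c_0V^{1+2s/d}$, and suppose that with high probability some $\phi'\in\mathcal F_k$ satisfies*
$$X(\phi')\le X(\phi^*)+C_1\varepsilon^2-4\delta V/M.\tag{5}$$
*Then with high probability every minimizer satisfies $\mathcal R(\phi)\ge e^{-C\kappa}V/M$.*

*Proof.* We have $\varepsilon^2\le Cc_0V/M$. For small $c_0$ and large $V$, (4) and (5) show that every minimizer satisfies
$$P_Mg_\phi\le X(\phi)\le-\delta V/M.$$
Since $M$ is polynomial in $W$, we have $\mathcal H\le C\kappa V$. Apply (3) with $\lambda=4\mathcal H/(\delta V)\le C\kappa$. Using $Pg_\phi\ge0$, we obtain
$$\lambda e^{\lambda A}\Big(C\mathcal R(\phi)+\frac2M\Big)\ge\frac{\delta V}{2M}-\frac2M.$$
The claim follows because $\lambda e^{\lambda A}\le e^{C\kappa}=V^{o(1)}$. ∎

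## Appendix C. Proofs of Theorems 3.1 and 3.2 and Proposition 4.4

Let $U$ be the sampling domain, and fix a cube $Q\subset U$. For large $q$, a fixed positive fraction of the $K=q^d$ cells lie in $Q$. We will use the following consequence of the binomial Chernoff bound.

**(E)** If $K'$ disjoint sets each have probability at most $1/(4M)$, then with probability at least $1-e^{-cK'}$ their union contains at most $K'/2$ samples. In that case at least half of the sets contain no sample.

**Approximation lower bound.** Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with mean zero. Consider the targets
$$cq^{-n}\sum_j\pm\,\omega(qx-j),$$
where the sum runs over the cells in $Q$. They lie in the unit ball of $W^{n,\infty}$. They have mean zero and compact support, so they are also admissible solutions for both problems in Section 4.

By the Gilbert–Varshamov bound, there are $e^{cK}$ such targets whose highest-order components of $\mathcal D_k$ are pairwise $4\eta$ apart in $L^2(P)$, where $\eta=cq^{-s}$. Suppose that each were within $\eta$ of a network in this seminorm. These networks would be pairwise $2\eta$ apart. Since their components are bounded, any two would differ by more than $\eta$ on a set of probability at least $c\eta^2$.

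A union bound then gives $m\asymp K\eta^{-2}$ points that witness such a difference for every pair. If $K\le W^3$, then $m$ is polynomial in $W$, and Lemma B.1 yields $cK\le C\kappa V$. This is false when $K$ is a sufficiently large multiple of $\kappa V$. Hence some target satisfies
$$\inf_{\phi\in\mathcal F_k}\mathcal R(\phi)\ge c(\kappa V)^{-2s/d}.\tag{6}$$
Only highest-order components were used, so (6) also holds for the Ritz and PINN losses.

**Proof of Theorem 3.1 and Proposition 4.4.** The upper bound follows from Lemma B.3, since the exceptional event contributes at most $Ce^{-cV}$ to the expectation.

For the lower bound, take the zero target. Choose $K\asymp V$ with $K\le V$, and choose $\rho$ so that $(2\rho)^d=|U|K/(4M)$. The support of each bump then has probability at most $1/(4M)$. Set $a_j=1$ exactly when cell $j$ lies in $Q$ and the support of its bump contains no sample.

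By (E), with high probability at least $cK$ bits equal one. A small constant multiple of $v_a$ belongs to $\mathcal F_k$ and has zero empirical loss. Its population loss is at least $c\rho^d\ge c'V/M$. It vanishes on the boundary, so the same is true for the PINN loss. Combining this with (6) proves both lower bounds. ∎

**Proof of Theorem 3.2.** The upper bounds follow from Lemma B.3. For the lower bounds we verify (5).

Take $\rho=\frac14$ and $K\asymp V$ with $K\le V$. Let $v_{\mathbf 1}$ have all bits equal to one, and put
$$Z_j=\sum_{i:\ x_i\in\text{cell }j}\xi_i\cdot\mathcal D_kv_{\mathbf 1}(x_i).$$
Then $\mathbb EZ_j=0$ and $\mathbb EZ_j^2\ge cM/K$. Since $M\ge K$, we also have $\mathbb EZ_j^4\le C(M/K)^2$. Hölder's inequality gives $\mathbb E\sigma_1(Z_j)\ge c\sqrt{M/K}$.

Changing one sample changes $\sum_j\sigma_1(Z_j)$ by at most $C$. By the bounded differences inequality, this sum is at least $c\sqrt{MK}$ with high probability. Set $a_j=1$ exactly when $Z_j>0$. For $\alpha>0$, expanding the square gives
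$$X(\phi^*+\alpha v_a)-X(\phi^*)\le C\varepsilon^2+C\alpha^2-c\alpha\sqrt{V/M}.$$
Choose $\alpha$ to be a small constant multiple of $\sqrt{V/M}$. Then $\phi^*+\alpha v_a\in\mathcal F_k$ and (5) holds. Lemma B.4 proves the first assertion.

For $M\le c_0V^{1+2s/d}$, the lower bound in (1) follows from that assertion and (6). For larger $M$ we have $V/M\le CV^{-2s/d}$, so (6) suffices. ∎

## Appendix D. Proof of Theorem 4.1

Part (a) is Lemma B.3. Part (c) follows from (a), (b) and (6), as in the preceding proof. For (b), we verify (5) using cracks.

**Choosing the cracks.** The function $u$ is nonconstant and has a Lipschitz gradient. After relabeling coordinates, there is a cube $Q\subset\widehat\Omega$ on which $\partial_1u$ is bounded away from zero. We assume that it is positive there; otherwise replace $w_a$ by $-w_a$ below.

Let $\tau_0>0$ be a small constant, to be fixed later. Choose $K=q^d$ with $\tau_0V/2\le K\le\tau_0V$, and set
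$$\tau=\frac{|\widehat\Omega|K}{8M},\qquad b=\frac{B-1}2,\qquad\beta=4b\tau,\qquad\rho=\frac14,\qquad t=0.$$
Then $\beta\le b$, $|w_a|\le\beta/q$ and $\|w_a\|_{W^{1,\infty}}\le b$. Hence $\phi^*+w_a\in\mathcal F_1$ for large $W$.

In each cell contained in $Q$, the slab $\{|y_1|\le\tau\}$ has probability $1/(4M)$. Set $a_j=1$ exactly when cell $j$ lies in $Q$ and its slab contains no sample. Call a bit vector *admissible* if it is supported on the cells in $Q$ and equals one on at least half of them. By (E), our vector $a$ is admissible with high probability.

**The gradient seen by the samples.** Outside the slabs, $|by_1|>b\tau\ge\beta\chi_a$. So $w_a=q^{-1}\beta\operatorname{sgn}(y_1)\chi_a$ there. Almost surely, at every sample point,
$$\nabla w_a(x_i)=\beta\,\Gamma_a(x_i),\qquad\text{where}\quad\Gamma_a(x)=a_j\operatorname{sgn}(y_1)\,\nabla_y\sigma_1\big(\tfrac14-\|y\|_\infty\big).$$

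On a cell with $a_j=1$, the first component of $\Gamma_a$ equals $-1$ where $|y_1|=\|y\|_\infty<\frac14$, and is zero elsewhere. The other components have mean zero by symmetry. The mean of $\Gamma_a$ over the cell is therefore $-(2^{-d}/d)\,e_1$.

The gradient $\nabla u$ varies by $O(1/q)$ within a cell. Thus there is $c_1>0$, independent of $\tau_0$, such that for large $q$ and every admissible bit vector $a'$,
$$P(\nabla u\cdot\Gamma_{a'})\le-c_1.$$
Hoeffding's inequality and a union bound give $P_M(\nabla u\cdot\Gamma_{a'})\le-c_1/2$ for all admissible $a'$ simultaneously, except with probability $2^Ke^{-cM}$. Since $K\le\tau_0M$, this probability is at most $e^{-cM/2}$ for small $\tau_0$. In particular, the bound holds for our data-dependent vector $a$.

**The decrease in energy.** We have
$$X(\phi^*+w_a)-X(\phi^*)=P_M\big(\nabla\phi^*\cdot\nabla w_a+\tfrac12|\nabla w_a|^2-fw_a\big)+2(P_M\phi^*)(P_Mw_a)+(P_Mw_a)^2.$$
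At the samples, $|\nabla(\phi^*-u)|\le C\varepsilon$, $|\Gamma_a|\le1$ and $|w_a|\le\beta/q$. The right side is therefore at most
$$\beta\Big[-\frac{c_1}2+C\Big(\varepsilon+\beta+\frac1q\Big)\Big].$$
Since $\beta\le b\tau_0$, we can fix $\tau_0$ so that this is at most $-c_1\beta/4$ for all large $W$. With $\tau_0$ fixed, $\beta\asymp V/M$. Thus (5) holds, and Lemma B.4 together with (2) proves (b). ∎

## Appendix E. Proof of Theorem 5.1

The set $\mathcal K$ is compact in the uniform norm. Hence $\mathcal J_M(g)=(P_Mg)^2-P_M(fg)$ converges to $\mathcal J(g)$ uniformly on $\mathcal K$, in probability. Moreover,
$$\mathcal E_S(\phi)=\mathcal J_M(\phi)+\tfrac12P_M|\nabla\phi|^2\ge\mathcal J_M(\phi).$$
By compactness, the convergence statement follows once we show that
$$\inf_{\mathcal F_1}\mathcal E_S\le\min_{\mathcal K}\mathcal J+o_P(1).\tag{7}$$

Fix a small $\eta>0$ and $g_0\in\mathcal K_*$. Let $g$ be the linear interpolant of $g_0/(1+\eta)$ on a sufficiently fine Kuhn triangulation of $\Omega$, so that $\|g-g_0\|_\infty\le C\eta$. The partial derivatives of $g$ are difference quotients along coordinate directions. Hence $\|g\|_{W^{1,\infty}}\le B/(1+\eta)$.

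**Flattening the coordinates.** Divide $[0,1]$ into $q=\lceil M/\eta\rceil$ cells, and fix a coordinate $i$. Call a sample *good* for this coordinate if no other sample has its $i$th coordinate in the same cell, and if its local coordinate satisfies $|y|\le\frac12-2\eta$. The marginal densities are bounded, so each sample fails to be good with probability at most $C\eta$.

For each good sample, choose $t$ from a fixed finite grid so that $|y-t|<\eta^2$. In its cell, add to the identity map the one-dimensional crack with this $t$ and with
$$b=-1,\qquad\beta=\eta,\qquad\rho=\tfrac12-\eta.$$
Call the resulting map $T_i$. It fixes the cell endpoints and satisfies $0\le T_i'\le1+\eta$. At a good sample, $\beta\chi_a\ge\eta^2>|y-t|$, so $T_i$ is constant nearby.

Set $\phi(x)=g(T_1(x_1),\dots,T_d(x_d))$. Then $\phi\in\mathcal K$ and $\|\phi-g\|_\infty\le C/q$. Its gradient vanishes at every sample that is good for all coordinates, so
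$$\mathbb E\,P_M|\nabla\phi|^2\le C\eta.$$

**Size of the network.** Grouping the cracks by the value of $t$ writes $T_i-\mathrm{id}$ as a sum of $r=r(\eta)$ functions of the form $w_a$. If $L\ge N$, compute them in series, each with size $(N,\lceil L/r\rceil)$. Otherwise compute them in parallel, each with size $(\lceil N/r\rceil,L)$. Each part can store at least $cV/r^2$ bits, which eventually exceeds $q$ because $V/M\to\infty$.

The function $g$ is a fixed finite linear combination of hat functions, each a ReLU network whose size depends only on $d$. Since $\max\{N,L\}\to\infty$, these can also be added in series or in parallel. Thus $\phi\in\mathcal F_1$ eventually. Markov's inequality and the arbitrariness of $\eta$ give (7).

Finally, $Bu\in\mathcal K$ and
$$\mathcal J(Bu)=-BP|\nabla u|^2<-P|\nabla u|^2=\mathcal J(u).$$
So no element of $\mathcal K_*$ agrees with $u$ on $\widehat\Omega$. Since $\mathcal K_*$ is compact, its distance from $u$ is positive. ∎
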